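\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\SA}{\mathbb{SA}}
\newcommand{\GEN}{\mathbb{GEN}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{c}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}

\title{Hierarchies Built from Small Cones Collapse to Sherali Adams}
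\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kurpisz and de Wolff showed that on the Boolean hypercube the Schm\"udgen-like hierarchies SDSOS$^*$ and SONC$^*$ are polynomially equivalent to the Sherali Adams hierarchy SA$^*$. We show that this collapse is forced by the dimension of the cones involved. If a ground set is invariant under renaming variables and is described in degree $d$ by $n^{O(d)}$ \emph{arbitrary} convex cones of dimension $n^{2-\delta}$, then its hierarchy is contained in Sherali Adams. The exponent $2$ is optimal. More generally, semidefinite blocks of order $n^{\ell+1-\delta}$ add nothing to Sherali Adams beyond squares of polynomials of degree $\ell$. Without any invariance assumption, we determine the trade-off between the order $k$ and the number of semidefinite blocks for \textsc{Max Cut}: for every ratio strictly between $1/2$ and the Goemans-Williamson constant, $\exp((n/k)^{\Theta(1)})$ blocks are necessary and sufficient. The main tool is a lifting theorem for sums of nonnegative matrices of bounded rank.
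\end{abstract}

\maketitle

\section{Introduction}

A \emph{Binary Constrained Polynomial Optimization Problem (BCPOP)} asks for
\[
\min f(x)\quad\text{subject to}\quad g(x)\ge 0 \text{ for all } g\in\mathcal G,\quad x\in\{\pm1\}^n,
\]
where $f$ is a polynomial and $\mathcal G$ is a finite set of polynomials. One proves a lower bound $\lambda$ by writing $f-\lambda$ as a combination of the constraints, with multipliers from a \emph{ground set} of nonnegative polynomials. Bounding the degree gives a hierarchy of convex programs. The ground set determines both its strength and its cost.

\emph{Sums of Squares (SOS)} \cite{Las01,Par00} lead to semidefinite programs. Already in degree two they approximate \textsc{Max Cut} with ratio $\alpha_{GW}\approx0.878$ \cite{GW95}. However, they use large semidefinite blocks, which are the main obstacle to solving them in practice. This has motivated ground sets which are described by many small cones instead. Nonnegative juntas give the linear programs of \emph{Sherali and Adams (SA)} \cite{SA90}. \emph{Scaled diagonally dominant sums of squares (SDSOS)} \cite{AM19} give second order cone programs. \emph{Sums of nonnegative circuit polynomials (SONC)} \cite{IdW16,DKW18} give relative entropy programs. The hope is that some ground set of this kind is nearly as cheap as SA and retains part of the additional power of SOS.

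Kurpisz and de Wolff \cite{KdW19} examined the existing candidates. In their terminology, a proof system \emph{contains} another one if it simulates every degree $d$ certificate of the latter in degree $O(d)$. Systems which contain each other are \emph{polynomially equivalent}, and a star means that products of constraints are allowed. They proved that on the hypercube SA contains SDSOS and SONC, and that SA$^*$, SDSOS$^*$ and SONC$^*$ are polynomially equivalent. They also proved that SA$^*$ is contained in every starred system with an \emph{$O(n)$ degree bound}, that is, one which certifies all nonnegative functions on the $n$-dimensional hypercube in degree $O(n)$.

The containments in SA come from a special feature of binomial squares and circuit polynomials: in low degree they involve few variables. So it remained possible that a better designed ground set, or a more exotic family of small cones, avoids the collapse.

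\subsection*{Our Results}

We show that this is impossible, and we determine how large the cones have to be before anything changes. A \emph{conic program} consists of linear equations and of constraints $\Phi_j(v)\in K_j$, where the $\Phi_j$ are affine maps and the \emph{blocks} $K_j$ are closed convex cones. Auxiliary variables are allowed, and the blocks need not be computationally tractable. A \emph{ground family} $\GEN=(\GEN_{n,d})$ is a ground set which is invariant under renaming variables; see Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:A}
Let $\GEN$ be a ground family and let $c,\delta>0$. Assume that for every $d\ge1$ and all sufficiently large $n$, the cone $\GEN_{n,d}$ is represented by a conic program with at most $n^{cd}$ blocks, each of dimension at most $n^{2-\delta}$. Then SA contains GEN, and SA$^*$ contains GEN$^*$. If moreover GEN$^*$ has an $O(n)$ degree bound, then GEN$^*$ and SA$^*$ are polynomially equivalent.
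\end{theorem}

Thus, up to polynomial equivalence, SA$^*$ is the \emph{only} hierarchy with small blocks and an $O(n)$ degree bound. Second order cone and relative entropy programs can be written with blocks of dimension three, so they lie far inside the range of the theorem. The theorem fails for $\delta=0$, because of the semidefinite cone of order $n$.

Larger blocks gain power in discrete steps. Let $\SA_d$ be the cone generated by nonnegative $d$-juntas, $\cP_\ell$ the cone of nonnegative functions of degree at most $\ell$, and $\Sigma_\ell$ the cone of sums of squares of polynomials of degree at most $\ell$. For fixed $\ell$ and $0<\delta<1$, Theorem~\ref{thm:families} gives the following picture.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
$n^{O(d)}$ blocks which are & largest possible ground set\\ \hline
arbitrary cones of dimension $n^{2-\delta}$ & $\SA_{O(d)}$\\
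arbitrary cones of dimension $n^{\ell+1-\delta}$ & $\SA_{O(d)}\cdot\cP_\ell$\\
semidefinite cones of order $n^{\ell+1-\delta}$ & $\SA_{O(d)}\cdot\Sigma_\ell$
\end{tabular}
\end{center}

For constraint satisfaction problems no invariance is needed, and the number of blocks may be far more than polynomial. We use the standard model of a relaxation \cite{CLRS16,LRS15}, in which the feasible region depends only on $n$ and the instance enters through the objective.

\begin{theorem}\label{thm:B}
For every $\alpha\in(1/2,\alpha_{GW})$ there exist $c,C>0$ such that the following holds for all positive integers $n,k$ with $n/k\ge C$.
\begin{enumerate}
\item Every relaxation of \textsc{Max Cut} on $n$ vertices with ratio $\alpha$, whose blocks are arbitrary cones of dimension at most $k^2$, has at least $\exp((n/k)^c)$ blocks.
\item There is a relaxation with ratio $\alpha$ which consists of at most $\exp((n/k)^C)$ semidefinite blocks of order at most $k$.
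\end{enumerate}
\end{theorem}

A semidefinite cone of order $k$ has dimension at most $k^2$, so the two bounds match up to the values of $c$ and $C$. For polynomially many blocks the critical order is $n/(\log n)^{\Theta(1)}$. Below it, no relaxation improves on the ratio $1/2$ of a random cut by a constant. Above it, one gets arbitrarily close to $\alpha_{GW}$.

\begin{theorem}\label{thm:C}
For every $\alpha>1/2$ there exist $c,C>0$ such that, for $n/k\ge C$, every relaxation of \textsc{Max 3XOR} on $n$ variables with ratio $\alpha$ and blocks of dimension at most $k^3$ has at least $\exp((n/k)^c)$ blocks.
\end{theorem}

This applies, for example, to copositive cones of order $n^{1.49}$, although a single such cone suffices to solve \textsc{Max Cut} exactly.

All our lower bounds follow from one lifting theorem, Theorem~\ref{thm:lift}. The closest earlier results concern blocks of dimension one. Chan, Lee, Raghavendra and Steurer \cite{CLRS16} showed that SA is optimal among linear relaxations of polynomial size. Kothari, Meka and Raghavendra \cite{KMR17} extended this to size $\exp(n^c)$, which gives the case $k=1$ of Theorem~\ref{thm:B}(1) and of Theorem~\ref{thm:C}. Second order cones have efficient polyhedral approximations \cite{BN01}. For general blocks, however, a reduction to linear programs costs a factor exponential in the dimension or order, and it says nothing once these exceed a small power of $n$.

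Lee, Raghavendra and Steurer \cite{LRS15} compared general semidefinite relaxations with SOS. Exponential lower bounds were obtained recently by Kothari and Lin \cite{KL26} and in \cite{BI26}; the latter work also treats block diagonal formulations. A bound which holds for all semidefinite programs cannot yield Theorem~\ref{thm:B}(1), since one block of order $n$ achieves $\alpha_{GW}$. Restrictions on the block order were studied by Fawzi and Parrilo \cite{FP13} for exact lifts of the cut polytope, by Averkov \cite{Ave19} for exact lifts of the SOS cone over $\R^n$, and by Song and Parrilo \cite{SP21}. The last paper shows that polynomially many semidefinite blocks of order $o(n/\log^2n)$ cannot approximate the semidefinite cone. These three papers prove lower bounds for particular convex sets, and they do not give a simulation by SA. A lifting theorem in a related spirit, for hybrid classical and quantum communication, is due to Wu, Yang and Yao \cite{WYY25}.

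Our proof follows the outline of \cite{KMR17}. The new step is a decomposition of a block in which the number of fixed variables does not depend on the dimension of the block. It combines the density argument of \cite{GLMWZ16} with a reweighting in the style of \cite{For02,CLMMPS15}. The dimension then enters only as a single factor $\sqrt{\dim}$ in a bound on Fourier coefficients, and this produces the sharp thresholds.

We remark that methods which choose their cones after reading the instance, such as iterated changes of basis, are outside of our model.

\section{Preliminaries}\label{sec:prelim}

Let $H_n=\{\pm1\}^n$, which is affinely equivalent to $\{0,1\}^n$. We identify a polynomial with the function it defines on $H_n$, and we write $f=\sum_S\hat f(S)\chi_S$ with $\chi_S(x)=\prod_{i\in S}x_i$. The parts of degree at most $s$ and greater than $s$ are $f^{\le s}$ and $f^{>s}$. The \emph{coefficient norm} is $\cn f=\sum_S|\hat f(S)|$. Expectations are uniform unless stated otherwise.

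If $Q$ is a polynomial of degree at most $s$ with values in a Euclidean space and $p\ge2$, then
\begin{equation}\label{eq:hyper}
(\E|Q|^p)^{1/p}\le (p-1)^{s/2}(\E|Q|^2)^{1/2}.
\end{equation}
For scalar $Q$ this is hypercontractivity \cite[Theorem 9.21]{OD14}. The general case follows from the triangle inequality in $L_{p/2}$, applied to $\sum_iQ_i^2$.

\subsection{Ground sets and proof systems}

\begin{definition}
A \emph{ground family} consists of convex cones $\GEN_{n,d}$ of nonnegative functions of degree at most $d$ on $H_n$, such that $f\in\GEN_{n,d}$ implies $f(x_{\iota(1)},\dots,x_{\iota(n)})\in\GEN_{n',d}$ for every injection $\iota:[n]\to[n']$.

A \emph{GEN certificate} of degree $d$ is an identity $f=\sum_is_ig_i$ on $H_n$ with $g_i\in\mathcal G\cup\{1\}$, $s_i\in\GEN_{n,d_i}$ and $d_i+\deg g_i\le d$. In a \emph{GEN$^*$ certificate} the $g_i$ may be products of constraints.
\end{definition}

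For $I\subseteq[n]$ and $b\in\{\pm1\}^I$, let $\ind_{I,b}$ be the indicator function of the subcube $x_I=b$. The cone $\SA_d$ is generated by the $\ind_{I,b}$ with $|I|\le d$. For $\cK\in\{\cP_\ell,\Sigma_\ell\}$, the cone $\SA_d\cdot\cK$ is generated by the products $\ind_{I,b}\,q$ with $|I|\le d$ and $q\in\cK$. Here we may assume that $q$ does not depend on $x_I$. The cone $\SA_d\cdot\cK$ is closed, being a finite sum of closed cones of nonnegative functions. Membership in it is preserved when variables are fixed. Since $1\pm\chi_S\in\SA_{|S|}$, we have
\begin{equation}\label{eq:absorb}
g+\cn g\in\SA_d\qquad\text{whenever }\deg g\le d.
\end{equation}
An affine function $a_0+\sum a_ix_i$ is nonnegative exactly if $a_0\ge\sum|a_i|$. Hence $\cP_1=\SA_1$ and
\begin{equation}\label{eq:P1}
\SA_d\cdot\cP_1\subseteq\SA_{d+1}.
\end{equation}

\subsection{Conic programs}

The feasible region of a conic program with $r$ blocks is
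\[
\cR=\{v\in\mathcal A\ |\ \Phi_j(v)\in K_j\text{ for all }j\in[r]\},
\]
where $\mathcal A$ is an affine space of finite dimension. The program \emph{represents} every affine image of $\cR$. A matrix $N$ has \emph{psd rank} at most $k$ if $N(x,y)=\tr(A(x)B(y))$ for positive semidefinite matrices $A(x),B(y)$ of order $k$. We need the following form of the factorization theorem of \cite{Yan91,GPT13}.

\begin{lemma}\label{lem:factor}
Let $k\ge1$. Consider finitely many points $v_s\in\cR$ and affine functions $\varphi_t$ which are nonnegative on $\cR$. If all blocks have dimension at most $k$, then $(\varphi_t(v_s))_{s,t}$ is a sum of $r+1$ nonnegative matrices of rank at most $k$. If all blocks are semidefinite cones of order at most $k$, then it is a sum of $r+1$ matrices of psd rank at most $k$.
\end{lemma}

\begin{proof}
Let $\bar v$ be the average of the $v_s$ and let $\mathcal A'$ be their affine hull. Let $K_j'$ be the face of $K_j$ which has $\Phi_j(\bar v)$ in its relative interior. It contains all $\Phi_j(v_s)$, so its span contains $\Phi_j(\mathcal A')$. The problem of minimizing $\varphi_t$ over $v\in\mathcal A'$ with all $\Phi_j(v)\in K'_j$ is strictly feasible, and its value $c_t$ is nonnegative. By conic duality, $\varphi_t=c_t+\sum_jb_{jt}\circ\Phi_j$ on $\mathcal A'$, with linear functionals $b_{jt}$ which are nonnegative on $K'_j$. The required matrices are $(c_t)_{s,t}$ and $(b_{jt}(\Phi_j(v_s)))_{s,t}$. For the second claim, note that a face of a semidefinite cone is isomorphic to a semidefinite cone of at most the same order, and that these cones are self-dual.
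\end{proof}

\subsection{Noise}

Let $m\ge16$. Let $\xi\in H_m$ have independent coordinates, each equal to $-1$ with probability $1/(4m^2)$, and put $\cT g(z)=\E_\xi\, g(z_1\xi_1,\dots,z_m\xi_m)$. The operator $\cT$ multiplies $\hat g(S)$ by $(1-\frac1{2m^2})^{|S|}$. Therefore
\begin{equation}\label{eq:noise}
\cn{\cT g}\le\cn g\qquad\text{and}\qquad\cn{g-\cT g}\le\frac{\cn g}{2m}.
\end{equation}
The next lemma shows that noise moves our cones into their interiors.

\begin{lemma}\label{lem:noise}
Let $\cK\in\{\cP_\ell,\Sigma_\ell\}$ and $\kappa=m^{-(8\ell+2)}$. Then $\cT g-\kappa\,\E g\in\cK$ for all $g\in\cK$.
\end{lemma}

\begin{proof}
Let $q$ have degree at most $\ell$, and write $q(z)=\sum_{|U|\le\ell}c_U\prod_{i\in U}\frac{1-z_i}2$. Let $z^V$ be the point which equals $-1$ exactly on $V$. By M\"obius inversion, $|c_U|\le\sum_{V\subseteq U}|q(z^V)|$. For $|V|\le\ell$ we have $\xi=z^V$ with probability at least $\frac12(4m^2)^{-\ell}$. Hence
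\begin{equation}\label{eq:ball}
\cn q\le\sum_U|c_U|\le 2(m+1)^\ell(4m^2)^\ell\,\E_\xi|q(\xi)|\le\kappa^{-1/2}\,\E_\xi|q(\xi)|.
\end{equation}
For $g\in\cP_\ell$ we apply this to $q(\xi)=g(z_1\xi_1,\dots,z_m\xi_m)$ and obtain $\cT g(z)\ge\kappa^{1/2}\cn g\ge\kappa\,\E g$.

For $\Sigma_\ell$, let $\Gamma=(\E_\xi\chi_S(\xi)\chi_{S'}(\xi))_{|S|,|S'|\le\ell}$. Squaring \eqref{eq:ball} gives $\E_\xi q(\xi)^2\ge\kappa\sum_S\hat q(S)^2$, so $\Gamma\succeq\kappa\,\Id$. With $v_S(z)=\hat q(S)\chi_S(z)$ we get $\cT(q^2)-\kappa\,\E q^2=v^\top(\Gamma-\kappa\,\Id)v\in\Sigma_\ell$.
\end{proof}

\section{Small Blocks vs. Juntas}\label{sec:lift}

In this section we prove the lifting theorem. For $m,L\ge1$ let $\cX=\{\pm1\}^{[m]\times[L]}$ and $\cY=[L]^m$. For $x\in\cX$ and $y\in\cY$ put $x_y=(x_{1,y_1},\dots,x_{m,y_m})\in H_m$. The \emph{pattern matrix} of $f:H_m\to\R$ is $M_f(x,y)=f(x_y)$.

\begin{theorem}\label{thm:lift}
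Let $\ell\ge0$, $m\ge16$, $d\ge2\ell+2$ and $k,L\ge1$ be integers with
\[
k\le\bigl(L/m^{40(\ell+1)}\bigr)^{\ell+1}.
\]
Let $f:H_m\to\R_{\ge0}$ satisfy $\deg f\le d$ and $\cn f\le1$. Assume that $M_f$ is a sum of $r\le m^d$ nonnegative matrices.
\begin{enumerate}
\item[(a)] If all of them have rank at most $k$, then $f+1/m\in\SA_{2d}\cdot\cP_\ell$.
\item[(b)] If all of them have psd rank at most $k$, and $k\le m^d$, then $f+1/m\in\SA_{2d}\cdot\Sigma_\ell$.
\end{enumerate}
\end{theorem}

Since $f\in\SA_m$, we may assume $d<m$. We treat both cases in parallel. Let $\cK=\cP_\ell$ and $s_0=\ell+1$ in case (a), and let $\cK=\Sigma_\ell$ and $s_0=2\ell+2$ in case (b). We fix
\[
\theta=m^5/L,\qquad p=m^3,\qquad\kappa=m^{-(8\ell+2)}.
\]
With $\lambda=L/m^{40(\ell+1)}$ we have
\begin{equation}\label{eq:param}
\lambda\ge1,\qquad k\le\lambda^{\ell+1},\qquad\theta=m^{-(40\ell+35)}/\lambda.
\end{equation}

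\subsection{Decomposing a block}

We begin with a matrix version of the reweighting lemma of \cite{CLMMPS15}, which is related to Forster's theorem \cite{For02}. Inverses of semidefinite matrices are taken on their range.

\begin{lemma}\label{lem:reweight}
Let $\nu$ be a probability distribution with finite support $\cY'$, and let $B(y)\succeq0$, $y\in\cY'$, be matrices of order $k$. There exists $t:\cY'\to[0,1]$ with $\max t=1$ such that $\Omega_t=\sum_yt(y)B(y)$ satisfies
\[
t(y)\tr(\Omega_t^{-1}B(y))\le k\,\nu(y)\qquad\text{for all }y\in\cY'.
\]
\end{lemma}

\begin{proof}
For $\varepsilon>0$, maximize $k\sum_y\nu(y)\log t(y)-\log\det(\Omega_t+\varepsilon\Id)$ over $t\in(0,1]^{\cY'}$. The function tends to $-\infty$ if some $t(y)\to0$, so a maximizer exists. At the maximizer, each number
\[
k\,\nu(y)-t(y)\tr\bigl((\Omega_t+\varepsilon\Id)^{-1}B(y)\bigr)
\]
is nonnegative, and it is zero if $t(y)<1$. These numbers add up to $k-\tr((\Omega_t+\varepsilon\Id)^{-1}\Omega_t)>0$. Hence $\max t=1$.

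Now let $t$ be a limit point of such maximizers as $\varepsilon\to0$. The inequalities remain true when $\varepsilon$ is replaced by a fixed $\varepsilon'\ge\varepsilon$. So they hold for $t$ and every $\varepsilon'>0$, and we let $\varepsilon'\to0$.
\end{proof}

We call a distribution $\nu$ on $\cY$ \emph{spread with core} $I\subseteq[m]$ if $y_I$ is constant on its support and $\nu(y_S=\beta)\le\theta^{|S|}$ for all $S\subseteq[m]\setminus I$ and $\beta\in[L]^S$. In the following lemma, the size of the cores does not depend on $k$.

\begin{lemma}\label{lem:decomp}
Let $N$ be a nonnegative $\cX\times\cY$ matrix of rank at most $k$ in case (a), and of psd rank at most $k$ in case (b). There are finitely many functions $w_0,w_1,\ldots:\cY\to[0,1]$ with sum $1$ such that $w_0$ has fewer than $m^{-5d}L^m$ nonzero values, and every $w=w_i$ with $i\ge1$ has the following property. It is nonzero, and its support lies in the support of a spread distribution $\nu$ with a core of size at most $d$. On the support of $\nu$ we have, respectively,
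\begin{align}
w(y)N(x,y)&=\nu(y)\langle a(x),u(y)\rangle,&\sum_y\nu(y)u(y)u(y)^\top&=\Id,&|u(y)|^2&\le k,\label{eq:formA}\\
w(y)N(x,y)&=\nu(y)\tr(A(x)U(y)),&\sum_y\nu(y)U(y)&=\Id,&\tr U(y)&\le k.\label{eq:formB}
\end{align}
Here $a(x),u(y)$ are vectors, and $A(x),U(y)$ are positive semidefinite matrices of order at most $k$.
\end{lemma}

\begin{proof}
We maintain a remainder $\rho:\cY\to[0,1]$, starting with $\rho=1$. If its support $\cY_\rho$ has fewer than $m^{-5d}L^m$ elements, we put $w_0=\rho$ and stop.

Otherwise choose $I\subseteq[m]$ and $\gamma\in[L]^I$ which maximize $\theta^{-|I|}\,|\{y\in\cY_\rho: y_I=\gamma\}|$, and let $\nu$ be uniform on this set. By maximality, $\nu$ is spread with core $I$. Comparison with $I=\emptyset$ gives
\[
m^{-5d}L^m\le\theta^{-|I|}L^{m-|I|}=m^{-5|I|}L^m,
\]
so $|I|\le d$.

In case (a), write $N(x,y)=\langle a_0(x),u_0(y)\rangle$ with vectors in $\R^k$. Apply Lemma~\ref{lem:reweight} to $B(y)=\rho(y)^2u_0(y)u_0(y)^\top/\nu(y)$. With $\Omega=\Omega_t$, put
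\[
w=\rho\sqrt t,\qquad u(y)=\frac{w(y)}{\nu(y)}\,\Omega^{-1/2}u_0(y),\qquad a(x)=\Omega^{1/2}a_0(x).
\]
In case (b), write $N(x,y)=\tr(A_0(x)U_0(y))$, apply the lemma to $B(y)=\rho(y)U_0(y)$, and put
\[
w=\rho\, t,\qquad U(y)=\frac{w(y)}{\nu(y)}\,\Omega^{-1/2}U_0(y)\Omega^{-1/2},\qquad A(x)=\Omega^{1/2}A_0(x)\Omega^{1/2}.
\]
If $w(y)>0$, then the range of $B(y)$ lies in the range of $\Omega$. Hence \eqref{eq:formA} or \eqref{eq:formB} holds on the range of $\Omega$. We extend $w$ by zero and replace $\rho$ by $\rho-w$. Since $\max t=1$, the support of $\rho$ shrinks, and the process terminates.
\end{proof}

\subsection{Pieces have almost no high degree part}

For an $\cX\times\cY$ matrix $G$ define $h_G(z)=\sum_y\E_x[G(x,y)\,|\,x_y=z]$. Then $h_{M_f}=L^mf$. Since $x_y$ is uniform for every $y$, all $\psi:H_m\to\R$ satisfy
\begin{equation}\label{eq:test}
\E[\psi\,h_G]=\sum_y\E_x[G(x,y)\psi(x_y)].
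\end{equation}

Let $N$ be one of the $r$ summands of $M_f$, so that $0\le N\le1$. Let $w,\nu,I$ be as in Lemma~\ref{lem:decomp}, let $\gamma$ be the value of $y_I$ on the support of $\nu$, and put $J=[m]\setminus I$. For $b\in\{\pm1\}^I$, let $x^b$ arise from $x$ by overwriting $x_{i,\gamma_i}$ with $b_i$ for all $i\in I$. We call
\[
G(x,y)=w(y)N(x^b,y)
\]
a \emph{piece}. It again has the form \eqref{eq:formA} or \eqref{eq:formB}, and we keep the notation $a(x)$ and $A(x)$ for its row factors. Moreover $0\le G(x,y)\le w(y)$. The function $h_G$ depends only on $z_J$, and it agrees with $h_{wN}$ on the subcube $z_I=b$.

For a piece we write $h=h_G$, $\mu=\E h$ and $W=\sum_yw(y)>0$. The piece is \emph{heavy} if $\mu\ge e^{-p}W$.

\begin{lemma}\label{lem:decay}
For every heavy piece and every $s\ge s_0$ we have $\cn{h^{>s-1}}\le\mu\,m^{-(20\ell+14)s}$.
\end{lemma}

\begin{proof}
Let $S\subseteq J$ with $|S|=s\ge s_0$.

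In case (a), \eqref{eq:formA} gives $a(x)=\sum_{y'}G(x,y')u(y')$. A similar use of a reproducing kernel appears in \cite{CP15}. By \eqref{eq:test},
\[
\hat h(S)=\sum_{y'}\E_x[G(x,y')Q_{y'}(x)],\qquad Q_{y'}(x)=\sum_y\nu(y)\langle u(y'),u(y)\rangle\chi_S(x_y).
\]
The polynomial $Q_{y'}$ has one monomial of degree $s$ for each $\beta\in[L]^S$. By Cauchy-Schwarz and since $\nu$ is spread,
\[
\E Q_{y'}^2=\sum_\beta\Bigl(\sum_{y:\,y_S=\beta}\nu(y)\langle u(y'),u(y)\rangle\Bigr)^2\le\theta^s\sum_y\nu(y)\langle u(y'),u(y)\rangle^2=\theta^s|u(y')|^2\le k\theta^s.
\]
The function $G/\mu$ is a probability density on the pairs $(x,y')$, and $G(x,y')\le w(y')$. Jensen's inequality therefore gives $(|\hat h(S)|/\mu)^p\le(W/\mu)\max_{y'}\E|Q_{y'}|^p$. With \eqref{eq:hyper} we obtain
\[
|\hat h(S)|\le e\mu\,\sqrt k\,(p\theta)^{s/2}.
\]

In case (b), $\hat h(S)=\E\tr(A(x)Q(x))$ with $Q(x)=\sum_y\nu(y)\chi_S(x_y)U(y)$. The Frobenius norm of a semidefinite matrix is at most its trace, so
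\[
\E\|Q\|_F^2=\sum_\beta\Bigl\|\sum_{y:\,y_S=\beta}\nu(y)U(y)\Bigr\|_F^2\le k^2\sum_\beta\nu(y_S=\beta)^2\le k^2\theta^s.
\]
We have $|\tr(AQ)|\le\tr(A)\|Q\|_F$. The function $\tr A(x)=\sum_yG(x,y)$ has mean $\mu$ and is at most $W$. Jensen's inequality and \eqref{eq:hyper} now give $|\hat h(S)|\le e\mu\,k\,(p\theta)^{s/2}$.

By \eqref{eq:param} and $s\ge s_0$, both bounds are at most $e\mu\,m^{-(20\ell+16)s}$. There are at most $m^s$ sets of size $s$. Summing over all sizes from $s$ on, we get at most $2e\mu\,m^{-(20\ell+15)s}$, and $2e\le m$.
\end{proof}

\subsection{Semidefinite pieces are almost sums of squares}

The first step of the next proof is the degree reduction of \cite{LRS15}, carried out for a spread distribution. In the second step a moment estimate replaces their entropy maximization.

\begin{lemma}\label{lem:psd}
Consider a heavy piece in case (b). Let $\psi$ depend only on $z_J$, with $|\psi|\le1$ and $\E[\psi g]\ge0$ for all $g\in\Sigma_\ell$ in the variables $z_J$. Then $\E[\psi h]\ge-3\eta\mu$, where $\eta=m^{-(11\ell+6)}$.
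\end{lemma}

\begin{proof}
Put $\Lambda(x)=\sum_y\nu(y)\psi(x_y)U(y)$. Then $-\Id\preceq\Lambda\preceq\Id$, $\deg\Lambda\le m$, and $\E[\psi h]=\E\tr(A\Lambda)$. Let $D=m^{11\ell+9}$, so that $p/D=\eta$.

\emph{Step 1.} We claim that every square matrix polynomial $P(x)$ of degree at most $mD$ satisfies
\begin{equation}\label{eq:almostpsd}
\E\tr(P^\top\Lambda P)\ge-\eta\,\E\|P\|_F^2.
\end{equation}
For $y\in\cY$ let $y^*=\{(i,y_i):i\in J\}$. Write $U(y)^{1/2}P(x)=P_0(x,y)+P_1(x,y)$, where $P_0$ collects the monomials $\chi_V(x)$ with $|V\cap y^*|\le\ell$. Let $\|\cdot\|$ be the $L_2$ norm for uniform $x$ and $y\sim\nu$. Then $P_0$ and $P_1$ are orthogonal, and $\|P_0+P_1\|^2=\E\|P\|_F^2$ by \eqref{eq:formB}.

Once $y$ and the variables outside $y^*$ are fixed, $\|P_0\|_F^2$ belongs to $\Sigma_\ell$. So its product with $\psi(x_y)$ has nonnegative mean, and
\[
\E\tr(P^\top\Lambda P)=\E_{x,y}\bigl[\psi(x_y)\|P_0+P_1\|_F^2\bigr]\ge-(2\|P_0\|+\|P_1\|)\|P_1\|\ge-3\|P_0+P_1\|\,\|P_1\|.
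\]
For $|V|\le mD$, a union bound gives $\nu(|V\cap y^*|>\ell)\le(mD\theta)^{\ell+1}$. Since $U(y)\preceq k\,\Id$, Parseval's identity and \eqref{eq:param} yield
\[
\|P_1\|^2\le k(mD\theta)^{\ell+1}\,\E\|P\|_F^2\le m^{-(29\ell+25)}\,\E\|P\|_F^2\le(\eta/3)^2\,\E\|P\|_F^2.
\]
This proves \eqref{eq:almostpsd}.

\emph{Step 2.} Let $Z=\Id-\Lambda\succeq0$. For $P=Z^D$, inequality \eqref{eq:almostpsd} says $\E\tr Z^{2D+1}\le(1+\eta)\E\tr Z^{2D}$. If $\zeta$ is a uniformly chosen eigenvalue of $Z(x)$ for uniform $x$, then
\[
(\E\zeta^{2D})^{1+1/(2D)}\le\E\zeta^{2D+1}\le(1+\eta)\E\zeta^{2D}.
\]
Hence $\E\tr Z^{2D}\le k(1+\eta)^{2D}$. Next, give each vector $v$ of an orthonormal eigenbasis of $Z(x)$ the weight $v^\top A(x)v/\mu$. Averaged over $x$, these weights form a probability distribution. By Jensen's inequality and $A(x)\preceq W\,\Id$,
\[
\Bigl(1-\frac{\E[\psi h]}\mu\Bigr)^{2D}=\Bigl(\frac{\E\tr(AZ)}\mu\Bigr)^{2D}\le\frac{\E\tr(AZ^{2D})}\mu\le e^pk(1+\eta)^{2D}.
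\]
Since $k\le m^d\le e^p$, we conclude that $1-\E[\psi h]/\mu\le e^\eta(1+\eta)\le1+3\eta$.
\end{proof}

\subsection{From pieces to a certificate}

\begin{lemma}\label{lem:piece}
Every heavy piece satisfies $\cT(h^{\le d})\in\cK+\SA_d$.
\end{lemma}

\begin{proof}
We first find $h_0\in\cK$ with $\cn{h-h_0}\le\kappa\mu/2$.

In case (a), take $h_0=h^{\le\ell}+\cn{h^{>\ell}}$. Then $h_0\ge h\ge0$, and $\cn{h-h_0}\le2\mu\,m^{-(20\ell+14)}$ by Lemma~\ref{lem:decay}.

In case (b), we work in the space of polynomials in $z_J$ of degree at most $2\ell+1$, with the coefficient norm. By duality, the distance from $h^{\le2\ell+1}$ to the closed cone $\Sigma_\ell$ is the maximum of $-\E[\psi h]$ over all $\psi$ in this space with $\max_S|\hat\psi(S)|\le1$ and $\E[\psi g]\ge0$ for $g\in\Sigma_\ell$. Such $\psi$ satisfy $|\psi|\le(m+1)^{2\ell+1}\le m^{3\ell+2}$. By Lemma~\ref{lem:psd}, the distance is at most $3\mu\,m^{-(8\ell+4)}$. By Lemma~\ref{lem:decay}, $\cn{h^{>2\ell+1}}\le\mu\,m^{-(8\ell+4)}$. The sum of both is at most $\kappa\mu/2$.

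In both cases $\E h_0\ge\mu/2$ and $\deg h_0\le d$. Thus
\[
\cT(h^{\le d})=\bigl(\cT h_0-\kappa\mu/2\bigr)+\bigl(\kappa\mu/2+\cT((h-h_0)^{\le d})\bigr).
\]
The first summand lies in $\cK$ by Lemma~\ref{lem:noise}. The second lies in $\SA_d$ by \eqref{eq:absorb} and \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
We apply Lemma~\ref{lem:decomp} to each of the $r$ summands $N$ of $M_f$. This writes $f$ as a sum of nonnegative functions,
\[
f=L^{-m}\sum_Nh_{w_0N}+L^{-m}\sum_{\text{pieces}}\ind_{I,b}\,h.
\]
Put $g=L^{-m}\sum_{\text{heavy pieces}}\ind_{I,b}\,h^{\le d}$. The difference $f-g$ consists of three parts.
\begin{itemize}
\item The terms $h_{w_0N}$ contribute at most $r\,m^{-5d}\le m^{-4d}$ at every point.
\item A piece which is not heavy satisfies $\E[\ind_{I,b}h]=2^{-|I|}\mu\le2^{-|I|}e^{-p}W$. For each $N$ the weights $W$ of the functions $w_i$ add up to at most $L^m$. So these pieces contribute at most $re^{-p}\le m^{-4d}$ in mean.
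\item A heavy piece satisfies $\E|\ind_{I,b}h^{>d}|\le m^{-4d}\,\E[\ind_{I,b}h]$ by Lemma~\ref{lem:decay}. So these terms contribute at most $m^{-4d}\,\E f\le m^{-4d}$ in absolute mean.
\end{itemize}
Hence $\E|f-g|\le3m^{-4d}$, and this bounds every Fourier coefficient of $f-g$. Since $f-g$ has degree at most $2d$,
\[
\cn{f-g}\le3(m+1)^{2d}m^{-4d}\le3m^{-d}\le\frac1{2m}.
\]
By \eqref{eq:noise} we get $\cn{f-\cT g}\le1/m$. So $f-\cT g+1/m\in\SA_{2d}$ by \eqref{eq:absorb}.

Finally, $\ind_{I,b}$ and $h^{\le d}$ depend on disjoint sets of variables. Thus $\cT(\ind_{I,b}h^{\le d})=\cT(\ind_{I,b})\,\cT(h^{\le d})$, and $\cT(\ind_{I,b})\in\SA_d$. Lemma~\ref{lem:piece} gives $\cT g\in\SA_{2d}\cdot\cK$. Adding the two memberships proves the theorem.
\end{proof}

\section{GEN vs. SA}

In this section we prove Theorem~\ref{thm:A} and its extension to larger blocks. Invariance under renaming allows us to remove the error $1/m$.

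\subsection{The largest ground set for a given block size}

\begin{theorem}\label{thm:families}
For every integer $\ell\ge0$ and all $c,\delta>0$ there exists an integer $C$ with the following property. Let $\GEN$ be a ground family such that, for every $d\ge1$ and all sufficiently large $n$, the cone $\GEN_{n,d}$ is represented with at most $n^{cd}$ blocks.
\begin{enumerate}
\item[(a)] If the blocks have dimension at most $n^{\ell+1-\delta}$, then $\GEN_{n,d}\subseteq\SA_{Cd}\cdot\cP_\ell$ for all $n,d$.
\item[(b)] If the blocks are semidefinite of order at most $n^{\ell+1-\delta}$, then $\GEN_{n,d}\subseteq\SA_{Cd}\cdot\Sigma_\ell$ for all $n,d$.
\end{enumerate}
Conversely, $\SA_d\cdot\cP_\ell$ and $\SA_d\cdot\Sigma_\ell$ are represented with at most $(2n+1)^d$ blocks of dimension, respectively order, at most $(n+1)^\ell$.
\end{theorem}

\begin{proof}
For the converse, use one block for every subcube.

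For (a) and (b) we may assume $\delta\le1$ and $d\ge1$. Fix an integer $a\ge(40\ell+41)(\ell+1)/\delta$ and put $d'=\lceil ac\rceil d+a(\ell+1)$. Let $f\in\GEN_{n_0,d}$, scaled so that $\cn f\le1$. For large $m$ we regard $f$ as a function on $H_m$, and we put
\[
L=m^{a-1},\qquad n=mL=m^a,\qquad k=\lfloor n^{\ell+1-\delta}\rfloor.
\]
Every function $x\mapsto f(x_y)$ lies in $\GEN_{n,d}$, so it is the image of a feasible point $v_y$. Evaluation at $x\in\cX$ defines an affine function which is nonnegative on the feasible region. By Lemma~\ref{lem:factor}, $M_f$ is a sum of at most $n^{cd}+1\le m^{d'}$ nonnegative matrices of rank, respectively psd rank, at most $k$.

By the choice of $a$ we have $k\le m^{(a-40\ell-41)(\ell+1)}=(L/m^{40(\ell+1)})^{\ell+1}$ and $k\le m^{d'}$. Theorem~\ref{thm:lift} gives $f+1/m\in\SA_{2d'}\cdot\cK$ on $H_m$. After fixing the unused variables, the same holds on $H_{n_0}$. This cone is closed and does not depend on $m$. Hence it contains $f$, and $2d'\le Cd$ for a constant $C=C(\ell,c,\delta)$.
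\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Theorem~\ref{thm:families}(a) with $\ell=1$ and \eqref{eq:P1} give $\GEN_{n,d}\subseteq\SA_{Cd+1}$. So every GEN or GEN$^*$ certificate of degree $d$ is an SA or SA$^*$ certificate of degree $O(d)$, for every set of constraints.

The reverse containment is the theorem of Kurpisz and de Wolff \cite[Section 5]{KdW19}. An $O(n)$ degree bound, applied in $|I|$ variables, certifies $\ind_{I,b}$ in degree $O(|I|)$. One substitutes these certificates into a given SA$^*$ certificate.
\end{proof}

\subsection{The thresholds are sharp}

Let $E_j=\sum_{|S|=j}\chi_S$ be the $j$-th elementary symmetric polynomial.

\begin{proposition}\label{prop:sharp}
Fix $\ell\ge0$. If $E_{\ell+1}^2\in\SA_d\cdot\cP_{2\ell+1}$ on $H_n$, then $d=\Omega(\sqrt n)$.
\end{proposition}

\begin{proof}
We may assume $1\le d\le\sqrt n$. Consider a generator $g=\ind_{I,b}\,q$, where $q\in\cP_{2\ell+1}$ depends only on $x_J$ with $J=[n]\setminus I$. H\"older's inequality $\|q\|_2^3\le\|q\|_1\|q\|_4^2$ and \eqref{eq:hyper} give $\|q\|_2\le3^{2\ell+1}\E q$. Since $|E_j(b)|\le d^j$ and $\|E_i\|_2\le n^{i/2}$,
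\[
\E[gE_{2\ell+2}]=2^{-|I|}\sum_{i=0}^{2\ell+1}E_{2\ell+2-i}(b)\,\E[q\,E_i(x_J)]\le(2\ell+2)3^{2\ell+1}\,d\,n^{\ell+1/2}\,\E g.
\]
This inequality extends to the whole cone. For $g=E_{\ell+1}^2$, counting pairs of disjoint sets gives $\E[gE_{2\ell+2}]=\binom{n-\ell-1}{\ell+1}\E g$. The claim follows.
\end{proof}

Sums of squares of multilinear forms of degree $\ell+1$ are represented by one semidefinite block of order at most $n^{\ell+1}$ and dimension at most $n^{2\ell+2}$. They include $E_{\ell+1}^2$, and $\Sigma_\ell\subseteq\cP_{2\ell+1}$. Hence $\delta=0$ is impossible in Theorem~\ref{thm:A}, in Theorem~\ref{thm:families}(b) for every $\ell$, and in Theorem~\ref{thm:families}(a) for every odd $\ell$.

\section{Small Blocks vs. Goemans-Williamson}

For an instance $\mathcal I$ of \textsc{Max Cut} or \textsc{Max 3XOR}, let $\val_{\mathcal I}(x)$ be the fraction of constraints satisfied by $x\in H_n$, and let $\opt(\mathcal I)$ be its maximum. Note that $\cn{\val_{\mathcal I}}\le1$.

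\begin{definition}
A \emph{relaxation} on $n$ variables consists of the feasible region $\cR$ of a conic program, a point $v_x\in\cR$ for every $x\in H_n$, and an affine function $\varphi_{\mathcal I}$ for every instance, such that $\varphi_{\mathcal I}(v_x)=\val_{\mathcal I}(x)$. It has \emph{ratio} $\alpha$ if $\alpha\cdot\sup_\cR\varphi_{\mathcal I}\le\opt(\mathcal I)$ for all $\mathcal I$.
\end{definition}

\subsection{Many blocks are necessary}

We use two known integrality gaps.

\begin{theorem}\label{thm:known}
For every $\varepsilon>0$ there is a $\tau>0$ such that the following exist for all large $m$.
\begin{enumerate}
\item \textup{(\cite{CMM09}; see also \cite{CLRS16,KMR17})} A \textsc{Max Cut} instance on $m$ vertices with $\opt\le1/2+\varepsilon$, and a linear functional $\pE$ with $\pE[1]=1$ and $\pE[\val]\ge1-\varepsilon$ which is nonnegative on $\SA_{\lfloor m^\tau\rfloor}$.
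\item \textup{(\cite{Gri01,Sch08})} A \textsc{Max 3XOR} instance on $m$ variables with $\opt\le1/2+\varepsilon$, and a linear functional $\pE$ with $\pE[1]=\pE[\val]=1$ which is nonnegative on $\Sigma_{\lfloor\tau m\rfloor}$ and satisfies $\pE[\chi_S]\in\{0,\pm1\}$ for all $S$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:xor}
The functional in Theorem~\ref{thm:known}(2) is nonnegative on $\SA_d\cdot\cP_2$ if $d+2\le\tau m$.
\end{lemma}

\begin{proof}
Let $g=\ind_{I,b}$ with $|I|\le d$, and let $|U|\le2$. We claim that $\pE[g\chi_U]\in\{0,\pm\pE[g]\}$. The function $g\chi_U$ is a linear combination of the $\chi_{S\triangle U}$ with $S\subseteq I$. If $\pE$ vanishes on all of them, we are done. Otherwise $\pE[\chi_{S\triangle U}]=\sigma\in\{\pm1\}$ for some $S\subseteq I$. Then $\pE[(\chi_{S\triangle U}-\sigma)^2]=0$, and Cauchy-Schwarz gives $\pE[g\chi_{S\triangle U}]=\sigma\pE[g]$. Since $g\chi_U=\chi_S(b)\,g\chi_{S\triangle U}$, the claim follows.

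We have $\pE[g]=\pE[g^2]\ge0$. If $\pE[g]=0$, the claim gives $\pE[gq]=0$ for all $q\in\cP_2$. Otherwise put $z_0=1$. The matrix $(\pE[gz_iz_j]/\pE[g])_{0\le i,j\le m}$ is positive semidefinite, with unit diagonal and entries in $\{0,\pm1\}$. So it is the Gram matrix of unit vectors which are pairwise equal, opposite or orthogonal.

Choose an independent uniform sign for each of the lines spanned by these vectors. This gives random signs $\zeta_0,\dots,\zeta_m$ with the same correlation matrix. For $q\in\cP_2$ we obtain $\pE[gq]=\pE[g]\cdot\E_\zeta\,q(\zeta_0\zeta_1,\dots,\zeta_0\zeta_m)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}(1) and Theorem~\ref{thm:C}]
Let $\ell=1$ for \textsc{Max Cut} and $\ell=2$ for \textsc{Max 3XOR}. Consider a relaxation with ratio $\alpha$ and $r$ blocks of dimension at most $k^{\ell+1}$. Choose $\varepsilon>0$ with $(1/2+\varepsilon)/\alpha\le1-2\varepsilon$, and put
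\[
m=\lfloor(n/k)^{1/(40\ell+41)}\rfloor,\qquad L=k\,m^{40(\ell+1)}.
\]
Then $mL\le n$, and $m$ is large if $n/k$ is large. Take $\mathcal I$ and $\pE$ from Theorem~\ref{thm:known}, where we may assume $\tau<1$, and let $d=\lfloor m^{\tau/2}\rfloor$. By \eqref{eq:P1} or Lemma~\ref{lem:xor}, $\pE$ is nonnegative on $\SA_{2d}\cdot\cP_\ell$. The function $f=(1-2\varepsilon-\val_{\mathcal I})/2$ satisfies $\cn f\le1$ and $\pE[f]\le-\varepsilon/2<-1/m$. Hence $f+1/m\notin\SA_{2d}\cdot\cP_\ell$.

Identify $[m]\times[L]$ with a subset of the $n$ variables, and set all other variables to $1$. For $y\in\cY$, let $\mathcal I_y$ be the copy of $\mathcal I$ on the variables $(i,y_i)$. The affine function $(1-2\varepsilon-\varphi_{\mathcal I_y})/2$ is nonnegative on $\cR$, and its value at $v_x$ is $f(x_y)$. By Lemma~\ref{lem:factor}, $M_f$ is a sum of $r+1$ nonnegative matrices of rank at most $k^{\ell+1}=(L/m^{40(\ell+1)})^{\ell+1}$. Theorem~\ref{thm:lift}(a) now forces $r+1>m^d$. Thus $r\ge\exp((n/k)^c)$ for some $c=c(\alpha)>0$.
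\end{proof}

\subsection{Many blocks are sufficient}

O'Donnell and Schramm \cite{OS19} and Hopkins, Schramm and Trevisan \cite{HST20} showed that local constraints along random walks imitate spectral bounds. We combine this idea with a coarse global bound, which large blocks provide cheaply.

\begin{proof}[Proof of Theorem~\ref{thm:B}(2)]
Let $s=n/k\ge2$, and choose $0<\varepsilon<1$ with $1/\alpha_{GW}+4\varepsilon\le1/\alpha$. Consider the Taylor polynomial
\[
q(\lambda)=\sqrt{1+\varepsilon}\,\sum_{j=0}^D\binom{1/2}j\Bigl(\frac{\lambda-1}{1+\varepsilon}\Bigr)^j
\]
of $\sqrt{\lambda+\varepsilon}$. Since $\sum_{j\ge1}|\binom{1/2}j|=1$, we have $|q(\lambda)^2-\lambda-\varepsilon|\le6(1+\varepsilon)^{-D}$ on $[0,1]$. The absolute values of the coefficients of $q$ add up to at most $\Gamma=2^{D+2}$. Choose $D=O_\varepsilon(\log s)$ such that the error is at most $\varepsilon/(16s)$, and put $t=1+\lceil2\Gamma^2/\varepsilon\rceil=s^{O_\varepsilon(1)}$.

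If $k<t$, we use the exact linear program over all distributions on $H_n$. It has $2^n\le2^{st}$ blocks of order one. So let $k\ge t$.

\emph{The relaxation.} Fix a coarse partition of $[n]$ into $g\le4s$ parts of size at most $k/2$. Fix also a fine partition into at most $3st$ parts of size at most $k/t$. Let $\cR$ be the set of symmetric matrices $X$ with unit diagonal whose principal submatrices are positive semidefinite on every union of two coarse parts and on every union of $t$ fine parts. These are at most $16s^2+(3st)^t\le\exp(s^C)$ blocks of order at most $k$. Put $v_x=xx^\top$. For a graph, let $A$ be its adjacency matrix, scaled so that the entries add up to $1$. The objective is $(1-\langle A,X\rangle)/2$.

\emph{Two properties of $X\in\cR$.} Let $X'\succeq0$ be the block diagonal part of $X$ for the coarse partition. Adding the constraints for all pairs of coarse parts gives $X+(g-2)X'\succeq0$. Hence:
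\begin{enumerate}
\item[(i)] $X$ is a difference of two positive semidefinite matrices with diagonal entries at most $4s$.
\end{enumerate}
Next let $u\in\R^n$ be nonzero, with $\ell_1$ norm $|u|_1$. Let $v$ be a sum of $t$ independent random signed standard basis vectors, each with mean $u/|u|_1$. The support of $v$ lies in $t$ fine parts, so $0\le\E[v^\top Xv]=t+t(t-1)\,u^\top Xu/|u|_1^2$. Hence:
\begin{enumerate}
\item[(ii)] $u^\top Xu\ge-|u|_1^2/(t-1)$ for all $u\in\R^n$.
\end{enumerate}
Both properties pass to principal submatrices, so we may discard isolated vertices.

\emph{The ratio.} Let $(1+\beta)/2$ be the value of the Goemans-Williamson program, where $\beta\le1$. By duality there is a diagonal matrix $Z$ with $A+Z\succeq0$ and $\tr Z=\beta$. Its entries are nonnegative because $A$ has zero diagonal. Let $Y$ be the diagonal matrix of the row sums of $A+Z$, so $\tr Y\le2$. The matrix $P=Y^{-1}(A+Z)$ is stochastic. It is similar to $\bar P=Y^{-1/2}(A+Z)Y^{-1/2}\succeq0$, so the spectrum of $\bar P$ lies in $[0,1]$. Therefore $\Delta=\bar P+\varepsilon\Id-q(\bar P)^2$ has operator norm at most $\varepsilon/(16s)$. If $u_i^\top$ denotes the $i$-th row of $q(P)$, then
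\[
A+Z+\varepsilon Y=q(P)^\top Yq(P)+Y^{1/2}\Delta Y^{1/2}=\sum_iY_{ii}\,u_iu_i^\top+Y^{1/2}\Delta Y^{1/2}.
\]
We take the inner product with $X$. Since $P$ is stochastic, $|u_i|_1\le\Gamma$. By (ii), the sum contributes at least $-2\Gamma^2/(t-1)\ge-\varepsilon$. By (i), the last term contributes at least $-8s\,\|\Delta\|\tr Y\ge-\varepsilon$. The left hand side gives at most $\langle A,X\rangle+\beta+2\varepsilon$. Thus $-\langle A,X\rangle\le\beta+4\varepsilon$. Using \cite{GW95} and $\opt\ge1/2$, we conclude
\[
\frac{1-\langle A,X\rangle}2\le\frac{1+\beta}2+2\varepsilon\le\Bigl(\frac1{\alpha_{GW}}+4\varepsilon\Bigr)\opt\le\frac{\opt}\alpha.\qedhere
\]
\end{proof}

\end{document}
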